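# The Capacitated Arc Routing Problem: Exact Lower Bounds for Well-Connected Networks with Capacity Slack

Claude

*Autonomous unpublished manuscript*

In this paper, we give conditions under which a classical lower bound for the Capacitated Arc Routing Problem (CARP) equals the optimal value. The bound is the least cost of adding copies of edges so that all degrees become even and every cutset can be crossed by enough vehicles. Let $K_0$ be the ratio of total load to vehicle capacity, rounded up, and suppose that this ratio is at distance at least $\varepsilon$ from every integer. Suppose also that no edge carries more than a fraction $1/\gamma$ of the load, and that no cutset with fewer than $\gamma$ required edges has more than that fraction on both sides. We prove that, if $\gamma$ exceeds a fixed power of $K_0/\varepsilon$, the bound is exact for all nonnegative costs. Large grids and random regular graphs with comparable loads satisfy the conditions on the network. If $K_0$ and $\varepsilon$ are fixed, $\gamma$ is large enough and all edges are required, optimal routes can be computed in polynomial time.

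## INTRODUCTION

Services such as street sweeping and refuse collection take place along the edges of a network. When the vehicles have limited capacity, planning them leads to the CARP of Golden and Wong [12], who showed that it is NP-hard to approximate within a factor below 3/2.

Benavent, Campos, Corberán and Mota [4] obtained lower bounds from matchings that correct the parity of the vertices and provide enough edges to leave the depot. They also pointed out the weakness of such bounds: the result is a graph rather than a set of routes, and it is NP-complete to decide whether the graph splits into feasible routes. Later bounds built on parity and cutsets [3, 16, 21] share this weakness. They are nevertheless very strong in practice, and they serve as the first phase of exact methods [5]. It is natural to ask whether there is a general reason for this.

We show that, on a network without bottlenecks and with some slack in the capacity, every connected graph that passes the parity and cutset tests splits into feasible routes. No edge has to be added and no vehicle is overloaded. The integer program defined by these tests, normally only a relaxation, then gives the optimal value.

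As far as we know, exact solutions were previously available only for special graphs, such as the paths, cycles and complete graphs with restricted loads of Assad et al. [1]. The approximation algorithms for general graphs [14, 20, 22] lose a constant factor in cost. Our main tool is a decomposition theorem in the spirit of that of Győri [13] and Lovász [17], with closed trails through the depot in place of connected sets. Balister [2] obtained closed trails of prescribed lengths in dense graphs, whereas ours may have degree four. The constants are very large, so the results are asymptotic and say nothing about the small test problems of [4].

Section 1 introduces the notation. Section 2 describes the bounds and the published results that will be used. Section 3 proves the decomposition theorem. In Section 4, we derive the exactness of the cut bound and, under a further condition, of bound LB1 of [4], and we give the algorithm. Section 5 presents networks to which the results apply and shows that the main hypotheses cannot be dropped.

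## 1. PROBLEM DEFINITION AND NOTATION

Let $G=(V,E)$ be a connected undirected graph whose vertex 1 is the depot. Each edge has a load $q_e\ge 0$ and a traversing cost $c_e\ge0$. Edges of positive load are *required* and also have a servicing cost. The CARP asks for closed walks through the depot, of least total cost, such that each required edge is serviced once and no walk services a load greater than $Q$. Its optimal value is denoted by OPT. Let $Q_T>0$ be the total load, $C_T$ the total servicing cost, and $K_0=\lceil Q_T/Q\rceil$. The fleet may be unlimited or limited to any number of vehicles not less than $K_0$.

An *augmented graph* consists of the required edges and any number of *artificial* copies of edges of $G$, which carry no load. Its cost is $C_T$ plus the traversing costs of the artificial edges.

Graphs may have loops and parallel edges. A graph is *even* if all its degrees are even. A *trail* is a walk, possibly without edges, that repeats no edge. For a vertex set $S$ of a graph $H$, let $\delta_H(S)$ be the set of edges with exactly one end in $S$, and let $\delta_R(S)$ consist of those with positive load. Let $q(S)$ be the total load of the edges with at least one end in $S$.

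A graph with loads is called *$\gamma$-unbreakable* if

- $q_e\le Q_T/\gamma$ for every edge $e$, and
- $\min\{q(S),q(V-S)\}\le Q_T/\gamma$ whenever $|\delta_R(S)|<\gamma$.

This is a weighted version of a notion used for cut problems [11]. It does not involve the costs. It allows bridges and other small cutsets, around the depot or elsewhere, provided that they cut off little load.

## 2. EXISTING BOUNDS AND TOOLS

We call an augmented graph $H$ *admissible* if it is even and

$$|\delta_H(S)|\ge 2\lceil q(S)/Q\rceil\qquad\text{for all } S\subseteq V-\{1\}.$$

The edges traversed by a feasible solution form an admissible graph. Hence the least cost of an admissible graph, which we call the *cut bound* LBC, satisfies LBC $\le$ OPT. It is the value of the one-index relaxation [3, 16] with integer variables and even degrees. Our results do not concern the linear relaxation.

Bound LB1 of [4] is obtained from one minimum cost perfect matching (MCPM). Replacing the matching edges by shortest paths gives an even augmented graph of cost LB1 in which the depot has degree at least $2K_0$. If the depot already meets $2K_0$ required edges, we understand LB1 as the bound obtained by matching the odd vertices only. Bound LB2 of [4] applies the same idea to successive cutsets.

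We shall use four published results. The first needs some terminology.

An *$r$-wall* is obtained from a grid of $r$ rows with $2r$ vertices each. Alternate vertical edges are deleted as in brickwork, the two vertices of degree one are removed, and edges are subdivided at will. The wall has $r$ disjoint horizontal paths, its *rows*, and $r$ disjoint zigzag paths, its *columns*. Every row meets every column. The subdivided vertical edges are called *rungs*.

A *separation* of order $|Y\cap Z|$ is a pair $(Y,Z)$ of sets covering all vertices, with no edge between $Y-Z$ and $Z-Y$. A *tangle of order $\theta$* is a family of separations of order less than $\theta$ with two properties: it contains $(Y,Z)$ or $(Z,Y)$ for each such separation, and the graph is not the union of the subgraphs induced by the first sets of three members.

**(A)** There is an integer $c_0\ge1$ such that, for every $r\ge2$, a graph with a tangle of order $r^{c_0}$ contains an $r$-wall with the following property: for every member $(Y,Z)$ of order less than $r$, the set $Z-Y$ contains a row and a column. This is Lemma 14.6 of [15] combined with the polynomial grid theorem [7].

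**(B)** For fixed $k$, edge-disjoint paths joining $k$ given pairs of vertices can be found in polynomial time if they exist [19].

**(C)** Let $Y$ be a nonempty vertex set with $1\notin Y$. Among the connected sets $U$ with $1\in U\subseteq V-Y$ and $|\delta_G(U)|\le k$, at most $4^k$ are maximal under inclusion. This is the bound on important cuts [10, Chapter 8].

**(D)** The *torso* of a vertex set $F$ is the graph on $F$ in which two vertices are adjacent if some path joins them and has no internal vertex in $F$. For fixed $k$ and given vertices $s,t$, one can find in polynomial time a set $F$, avoiding $s$ and $t$, that contains all minimal $s$–$t$ separators of size at most $k$ and whose torso has treewidth bounded in terms of $k$ [18, Lemma 2.11].

## 3. SPLITTING AN AUGMENTED GRAPH INTO ROUTES

**Theorem 1.** There is an absolute constant $c\ge 2$ with the following property. Let $K\ge1$ be an integer, $0<\varepsilon\le1/2$ and $\gamma\ge(K/\varepsilon)^c$. Let $H$ be a connected, even, $\gamma$-unbreakable graph containing vertex 1, such that

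$$|\delta_H(S)|\ge2K\quad\text{whenever } 1\notin S \text{ and } q(S)\ge(1-\varepsilon)Q_T. \tag{1}$$

Then, for any $\alpha_1,\dots,\alpha_K\ge0$ with sum 1, the edges of $H$ can be partitioned into $K$ closed trails through vertex 1, the $i$th having load at most $(\alpha_i+\varepsilon)Q_T$. For fixed $K$ and $\varepsilon$, the trails can be found in polynomial time.

Condition (1) is necessary when the shares are equal and $\varepsilon<1/K^2$, since each trail then has load greater than $\varepsilon Q_T$ and must enter $S$.

The proof reserves a lightly loaded subgraph, a *junction*, in which trails can be connected in any desired way. The remaining edges are cut into light trails ending at the junction. These trails are distributed among the vehicles and joined.

Throughout this section we scale the loads so that $Q_T=1$, and we set

$$L=\max\{4K,\lceil(254/\varepsilon)^2\rceil\},\quad M=2L(4L^2+1),\quad N=4M^2,\quad r=80N^3,\quad \beta=4r^{c_0}.$$

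All these numbers are bounded by a fixed power of $K/\varepsilon$, so $c$ can be chosen to ensure $\gamma\ge\beta^2$.

### 3.1. Reduction to Degree Four

**Lemma 1.** Let $\Gamma_1,\dots,\Gamma_t$ be edge-disjoint closed trails, every two of which have a common vertex. For each $i$, place two tokens at a vertex $p_i$ of $\Gamma_i$. For any pairing of the $2t$ tokens, the union of the $\Gamma_i$ contains edge-disjoint trails joining the two tokens of each pair.

*Proof.* Two tokens with the same index need no edge. For a pair with indices $i\ne j$, choose a common vertex of $\Gamma_i$ and $\Gamma_j$ as its meeting point. It remains to join $p_i$ to two given vertices of $\Gamma_i$. Traverse $\Gamma_i$ from $p_i$, and use the initial section up to the first of them and the final section from the other. ■

Add to $H$ a set $\Sigma$ of $K$ new vertices, each joined to the depot by two edges without load. Then replace each vertex of $H$, now of degree $2d$, by the following *cell*. Its vertices are $w_{ij}=w_{ji}$, for $1\le i,j\le d$. Its edges have no load and form $d$ edge-disjoint cycles $w_{i1}w_{i2}\cdots w_{id}w_{i1}$ (a loop if $d=1$). Two of the $2d$ old edge ends are attached to each $w_{ii}$.

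The resulting graph $H'$ is connected and even, and all vertices outside $\Sigma$ have degree four. It suffices to partition $H'$ into $K$ trails with the stated loads, each beginning and ending with one of the $2K$ edges at $\Sigma$. Contracting the cells and deleting $\Sigma$ then gives the theorem.

From now on, $\delta$ refers to $H'$. A vertex set $S$ of $H'$ is called *small* if $|\delta(S)|<\beta$ and $q(S)\le1/\beta$.

**Lemma 2.** (a) If $|\delta(S)|<\beta$, then $S$ or its complement is small. (b) If $S$ is small, then $|\delta(S)|\ge2|S\cap\Sigma|$.

*Proof.* Move each cell entirely to a side of the cut that holds at least half of its attached edge ends. If $k$ of these ends change sides, Lemma 1 gives $k$ edge-disjoint trails crossing the cut inside the cell, so the cell contained at least $k$ edges of $\delta(S)$. The new set $S^*$ therefore satisfies $|\delta(S^*)|\le|\delta(S)|$, and at most $\beta-1$ ends have changed sides in all. The value of $q$ on either side changes by at most $(\beta-1)/\gamma$.

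Since $H$ is $\gamma$-unbreakable, one side of the new cut has $q\le1/\gamma$. Before the move, this side had $q\le\beta/\gamma\le1/\beta$, which proves (a).

If $S$ is small, then $q(S^*)\le2/\beta\le\varepsilon$. If the cell of the depot lies in $S^*$, condition (1) for the other side gives $|\delta(S^*)|\ge2K$. Otherwise, $\delta(S^*)$ contains both edges at every vertex of $S\cap\Sigma$. ■

### 3.2. Closed Trails That Meet Pairwise

Chudnovsky et al. [9] showed that a grid can be represented by edge-disjoint paths in any four-edge-connected graph with a large wall. The next proof follows their idea of finding a fourth path at vertices of the wall. In an even graph, these paths come from parity and a polynomial bound results.

**Lemma 3.** The graph $H'$ contains edge-disjoint closed trails $\Gamma_1,\dots,\Gamma_M$ and distinct *marked* vertices $x_{ij}\in\Gamma_i\cap\Gamma_j$, for $i<j$, such that every small set $S$ contains at most $|\delta(S)|$ marked vertices.

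*Proof.* **(a) The wall.** Consider the separations $(Y,Z)$ of order less than $\beta/4$ for which $Y-Z$ is small. For any separation of such order, both $Y-Z$ and $Z-Y$ have cutsets with fewer than $\beta$ edges, so one of them is small by Lemma 2(a). If $Y-Z$ is small, the subgraph induced by $Y$ has load at most $1/\beta+\beta/\gamma<1/3$. These separations therefore form a tangle. Let $W$ be the $r$-wall given by (A).

Let $S$ be small with $|\delta(S)|<r$. Take for $Y$ the set $S$ together with its neighbors, and for $Z$ the complement of $S$. By (A), some column avoids $S$. Every row that meets $S$ thus contains an edge of $\delta(S)$. It is therefore enough to place the marked vertices in distinct rows. This also covers the case $|\delta(S)|\ge r$.

**(b) Jumps.** The odd vertices of $H'-E(W)$ are the vertices of degree three in $W$. Hence they can be joined in pairs by edge-disjoint paths of $H'-E(W)$, which we call *jumps*.

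The first $2N$ and the last $2N$ columns form the left and right *margins*. A vertex of degree three in $W$ is *central* if it lies between the margins and in one of the rows $3,\dots,r-2$. There are at least $2r^2-16Nr$ central vertices and at most $16Nr$ other vertices of degree three. So at least $r^2-16Nr\ge r^2/2$ jumps have two central ends.

Choose such jumps greedily so that ends of different jumps are at least three rows apart. Each choice excludes at most $20r$ jumps, and we obtain at least $r/40=2N^3$ of them. Represent each by the interval $[a,b]$ between the row numbers of its ends.

If there are not $N$ disjoint intervals, then more than $2N^2$ intervals share a point. At most one of these has $b-a\le2$, and we discard it. By the Erdős–Szekeres theorem on monotone subsequences, we can select and number jumps so that one of the following holds:

1. $a_1\le b_1<a_2\le b_2<\dots<a_N\le b_N$;
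2. $a_1<\dots<a_N<b_N<\dots<b_1$;
3. $a_1<\dots<a_{2N}<b_1<\dots<b_{2N}$.

Every strict inequality here holds with a difference of at least three. Let $v_i$ and $u_i$ be the ends of the $i$th jump, in rows $a_i$ and $b_i$, respectively. Let $v_i'$ be the other end of the rung at $v_i$.

**(c) Four trails from each $v_i$.** The margins will be used as follows. Suppose that some distinct rows are paired without crossings, nested to depth at most $N$. Then the points where paired rows enter a margin can be joined by disjoint paths inside it. A pair that encloses pairs nested to depth $h-1$ follows its two rows to the $h$th column of the margin, counted from the inside, and uses that column.

For $i\le N$, we construct four trails from $v_i$, each stopping where it finally reaches a margin.

*Case 1.* Two trails follow row $a_i$, one to the left and one to the right. The third takes the rung to $v_i'$. The fourth takes the jump to $u_i$ and, if $b_i=a_i$, also the rung at $u_i$. The last two trails have now left row $a_i$. Continue one to the left and the other to the right along the rows they have reached. If these rows coincide, the leftmost goes to the left. Apart from the jump, only rows $a_i-1,\dots,b_i+1$ and the rungs between them are involved.

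*Case 2.* Two trails go to the left, one along row $a_i$ and one along the row of $v_i'$ after taking the rung. The third goes to the right along row $a_i$, passes through the right margin to row $b_i+1$, and follows it to the left. The fourth takes the jump and follows row $b_i$ to the left.

*Case 3.* The first two trails are as in Case 2. The third goes to the right along row $a_i$ and passes through the right margin to row $a_{2N+1-i}$. It follows that row to the left, passes through the left margin to row $b_i+1$, and follows it to the right. The fourth takes the jump and follows row $b_i$ to the right.

In each case the $4N$ trails are edge-disjoint, and their loose ends form two lists, ordered by row. In Case 1, the lists consist of the left ends and of the right ends. In Cases 2 and 3, they consist of the ends of the first two trails and of the last two. Each list has two consecutive ends for every $v_i$, in the order $v_1,\dots,v_N$ or its reverse. Within a margin, the lists and the turns already made occupy disjoint ranges of rows. Hence any noncrossing partial pairings of the two lists can be realized simultaneously by further edge-disjoint paths.

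**(d) The closed trails.** Identify $v_1,\dots,v_N$ with the vertices $(x,y)$ of the $2M\times2M$ grid, sorted by the level $x+y$. Within successive levels, let $x$ alternately increase and decrease. In this order, the grid edges between levels $k$ and $k+1$ do not cross. Assign them to the first list if $k$ is even and to the second if $k$ is odd. Each vertex receives at most two edges in each list. By (c), the grid edges are represented by edge-disjoint trails of $H'$.

For $i=1,\dots,M$, let $\Gamma_i$ represent the boundary of the square $[i,M+i]^2$. These boundaries are edge-disjoint. For $i<j$ they share the vertex $(j,M+i)$, which we take as $x_{ij}$. The marked vertices are distinct vertices among $v_1,\dots,v_N$, so they lie in distinct rows of $W$. ■

### 3.3. Choice of the Junction

Divide the trails of Lemma 3 into groups $0,1,\dots,4L^2$, with $2L$ trails each. Let $X_a$ be the union of group $a$. For $a\ge1$, the $i$th *port* of $X_a$ is the marked vertex of the $i$th trails of groups $a$ and $0$.

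Let $F_a$ be obtained from $H'$ by deleting the edges of $X_a$ and adding a vertex $z$, joined to each port of $X_a$ by two edges without load. The ports have degree four in $F_a$. For $S\subseteq V(H')$, write $d_a(S)=|\delta_{F_a}(S)|$.

**Lemma 4.** For some $a\ge1$, the load of $X_a$ is at most $1/L$, and every $S\subseteq V(H')$ with $d_a(S)<L$ satisfies

$$q(S)\le1/L\qquad\text{and}\qquad d_a(S)\ge2|S\cap\Sigma|. \tag{2}$$

*Proof.* At least $4L^2-L$ groups $a\ge1$ have load at most $1/L$. Suppose that each of them has a set $S_a$ with $d_a(S_a)<L$ that violates (2).

Fewer than $L/2$ trails outside group $a$ cross the cutset of $S_a$, and $S_a$ contains fewer than $L/2$ ports of $X_a$. So some trail of group 0 does not cross the cutset and passes through a port outside $S_a$. This trail avoids $S_a$. Every trail outside group $a$ that does not cross the cutset meets it, and therefore avoids $S_a$ as well. Thus $S_a$ meets $X_b$ for fewer than $L/2$ indices $b\ne a$.

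Join two of our indices $a,b$ if $S_a$ meets $X_b$ or $S_b$ meets $X_a$. Every subgraph of the resulting graph has average degree less than $L$, so the graph can be colored with $L$ colors. Hence there is a set $I$ of $3L$ indices such that $S_a$ avoids $X_b$ for all distinct $a,b\in I$.

Let $d(S)$ be the size of the cutset of $S$ after the edges of all $X_a$, $a\in I$, are deleted from $H'$. Then $d(S)\le d_a(S)$ for $a\in I$. We use the following observation:

> (3) If $a\in I$ and $U$ is a union of sets $S_b$ with $b\in I-\{a\}$, then $d(S_a\cap U)=|\delta(S_a\cap U)|$. If this number is less than $2L$, then $S_a\cap U$ is small.

Indeed, $S_a\cap U$ avoids every $X_b$ with $b\in I$, which gives the equality. Its complement contains the $2L$ ports of $X_a$. If the cutset has fewer than $2L$ edges, the complement cannot be small by Lemma 3, and Lemma 2(a) applies.

Suppose first that $2K+1$ of the sets $S_a$, $a\in I$, violate the second inequality of (2). The function $\varphi(S)=2|S\cap\Sigma|-d(S)$ is supermodular, and it is at least 1 on each of these sets. By (3) and Lemma 2(b), $\varphi(S_a\cap U)\le0$. Adding the sets one at a time, we obtain

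$$\varphi(U\cup S_a)\ge\varphi(U)+\varphi(S_a)-\varphi(S_a\cap U)\ge\varphi(U)+1.$$

Their union has $\varphi\ge2K+1$, which is impossible since $|\Sigma|=K$.

Hence at least $2L$ of the sets have $q(S_a)>1/L$. For two of them, $d(S_a\cap S_b)<2L$, so $q(S_a\cap S_b)\le1/\beta$ by (3). An edge that meets both sets but not their intersection leaves $S_a$. It does not belong to $X_a$, because $X_a$ avoids $S_b$. There are therefore fewer than $L$ such edges, and the edges meeting both sets have total load at most $1/\beta+L/\gamma\le2/\beta$.

By inclusion and exclusion, the edges meeting at least one of $2L$ such sets have load greater than $2-4L^2/\beta\ge1$. This is again impossible. ■

### 3.4. Light Trails

The next lemma converts a flow into trails. The use of a potential on the loads accumulated at the sink is borrowed from the work of Chen et al. [8] on confluent flows, where the pieces are trees.

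**Lemma 5.** Let $F$ be a graph with a vertex $z$ of degree $D$, in which every other vertex is either a *source*, of degree one, or an *inner* vertex, of degree four. Suppose that each edge end $h$ has a value $f(h)\in[-1,1]$ such that

- the values at each inner vertex sum to 0, and the value at each source is $-1$;
- the two values of each edge $e$ sum to a weight $w_e\ge0$, with $w_e=0$ for the edges at $z$.

Then the edges of $F$ can be partitioned into closed trails of weight 0 that avoid $z$, and trails of weight at most $21\sqrt D$ that join $z$ to a source or to $z$ and do not have $z$ as an internal vertex.

*Proof.* We eliminate the inner vertices one at a time by concatenating edges. The hypotheses are maintained, except that the values at $z$ may leave $[-1,1]$ and the edges at $z$ may acquire positive weight. Define

$$\Phi=\sum_e (w_e+6)^2\,(2-f(h_e)),$$

where $e$ runs over the edges joining $z$ to an inner vertex and $h_e$ is the inner end of $e$. Initially $\Phi\le108D$. We shall never increase $\Phi$, so each such edge always satisfies $w_e+6\le\sqrt{108D}$. Note also that an edge from a source to an inner vertex has inner value $w_e+1\le1$. Its weight is thus 0 and its inner value is 1.

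Suppose that there are $\nu>0$ inner vertices and that $k$ edges join them to $z$ or to sources. If $k=0$, the inner vertices induce an even graph. Its weight is the sum of all their values, which is 0, and we partition it into closed trails.

If $k>0$, keep the weights fixed and regard the $4\nu$ values at inner vertices as variables in $[-1,1]$, with those on edges from sources fixed at 1. They are subject to $\nu$ vertex equations and $(4\nu-k)/2$ equations for the edges with two inner ends. The function $\Phi$ is affine on this nonempty polytope. Replace $f$ by an extreme point minimizing $\Phi$, and adjust the values at $z$ to preserve the weights.

At an extreme point, the number of variables strictly between $-1$ and 1 is at most the number of equations, $3\nu-k/2$. So more than $\nu$ variables equal $\pm1$, and some inner vertex $v$ has two of them. If these two are equal, the other two values at $v$ both equal their negative. In all cases, the four ends at $v$ form two pairs with sum zero.

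Delete $v$ and join the ends in each pair. The weight of a concatenated edge is still the sum of its end values. A concatenation that closes up has weight 0 and is set aside as a closed trail. No concatenation joins two sources, since its weight would be $-2$.

Suppose that a new edge joins $z$ to an inner vertex. It extends an old edge $e$ at $z$ by some weight $\ell\ge0$, and its inner value is $f(h_e)+\ell$. As $2-f(h_e)\le3$, we have

$$(w_e+\ell+6)^2\le(w_e+6)^2\exp(\ell/3),\qquad 2-f(h_e)-\ell\le(2-f(h_e))\exp(-\ell/3).$$

Hence $\Phi$ does not increase.

A new edge joining $z$ to $z$ or to a source is a finished trail. Its weight comes from at most two old edges at $z$ and at most one loop at $v$, which has weight at most 2. The total is at most $2(\sqrt{108D}-6)+2\le21\sqrt D$. ■

### 3.5. Construction of the Routes

*Proof of Theorem 1.* Take $a$ as in Lemma 4. The junction is $X_a$.

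**Step 1. A flow to the junction.** Place a midpoint on each edge $e$ of $F_a$, with supply $Lq_e/2\le2$. Give each vertex of $\Sigma$ supply 2, give each half edge capacity 1 in either direction, and let $z$ be the sink.

By Lemma 4 and $L\ge2K$, we have $d_a(S)\ge2|S\cap\Sigma|$ for all $S$. So both edges at each vertex of $\Sigma$ belong to $F_a$, and the supplies of $\Sigma$ alone can be sent to $z$ in full. Augment such a flow to a maximum flow. The supplies of $\Sigma$ remain fully used.

Consider a set of nodes not containing $z$, and let $S$ consist of its vertices of $H'$. A midpoint with neither end in $S$ contributes at least as much capacity as supply. The supply of the set therefore exceeds the capacity of its cutset by at most

$$2|S\cap\Sigma|+Lq(S)/2-d_a(S).$$

This is at most $2K+L/2-L\le0$ if $d_a(S)\ge L$, and at most $1/2$ otherwise, by (2). By the max-flow min-cut theorem, at most $1/2$ of a unit of supply is unused.

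Let $w_e$ be the supply used at the midpoint of $e$, and call $2w_e/L$ the *reduced load* of $e$. On each edge of $F_a$ the true load is at least the reduced load, and the differences sum to at most $1/L$.

**Step 2. Light trails.** Let $f(h)$ be the net flow from the midpoint to the edge end $h$. Split each vertex of $\Sigma$ into two sources, delete isolated vertices, and add a loop with zero values at each remaining vertex of degree two. Lemma 5 applies with $D=4L$. Every resulting trail has reduced load at most $84/\sqrt L$.

Remove the auxiliary loops and the edges at $z$, and set aside the closed trails that avoided $z$. There remain $2K$ *access trails* from $\Sigma$ to the ports, and some *links* with both ends at ports. Each port occurs exactly twice as an end.

**Step 3. Assignment.** Give two access trails to each vehicle. Assign the links one at a time, always to a vehicle $i$ whose links so far have reduced load at most $\alpha_i$. Such a vehicle exists because the total is at most 1. Vehicle $i$ receives reduced load at most $\alpha_i+252/\sqrt L$.

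**Step 4. Connection.** For each vehicle, list one access trail, then its links in any order and direction, and then its other access trail. Consecutive ends define a pairing of all the ends at ports. By Lemma 1, the pairs can be joined by edge-disjoint trails in $X_a$. We obtain $K$ edge-disjoint trails that begin and end at $\Sigma$ and contain all the edges at $\Sigma$.

The edges still unused form an even graph. Since $H'$ is connected, each of its nontrivial components meets one of the $K$ trails, and we insert an Euler tour of the component there.

All edges added in this step belong to $X_a$ or have reduced load 0. The true load of the $i$th trail is therefore at most

$$\alpha_i+252/\sqrt L+1/L+1/L\le\alpha_i+\varepsilon.$$

Finally, let $K$ and $\varepsilon$ be fixed. Try every choice of distinct vertices $v_1,\dots,v_N$, and use (B) to seek edge-disjoint paths representing the grid edges. Whenever they exist, test each group for load at most $1/L$ and for a flow as in Step 1. The property of small sets in Lemma 3 depends only on the marked vertices, so the vertices chosen in its proof pass the test for some group, whichever paths are found. Steps 2–4 apply after any successful test. Lemma 5 requires at most one linear program per vertex, with data of polynomial size. ■

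## 4. EXACT LOWER BOUNDS

### 4.1. Bound LBC

**Theorem 2.** Let $0<\varepsilon\le1/2$. Suppose that

$$K_0-1+\varepsilon\le Q_T/Q\le K_0-\varepsilon \tag{4}$$

and that $G$ is $\gamma$-unbreakable with $\gamma\ge(K_0^3/\varepsilon)^c$. Then, for all nonnegative costs,

$$\mathrm{LBC}=\mathrm{OPT}.$$

Moreover, in every admissible graph, the component of the depot splits into $K_0$ feasible routes that service all the required edges.

*Proof.* Put $K=K_0$ and $\varepsilon'=\varepsilon/K^2$. From (4),

$$(1-\varepsilon')Q_T>(K-1)Q\qquad\text{and}\qquad(1/K+\varepsilon')Q_T\le Q. \tag{5}$$

In an admissible graph, the component $H$ of the depot contains all the required edges, so it is $\gamma$-unbreakable. By the first inequality of (5), it satisfies (1) with $\varepsilon'$ in place of $\varepsilon$. Apply Theorem 1 with $\varepsilon'$ and $\alpha_i=1/K$. By the second inequality, the trails are feasible routes. Their cost is at most that of the admissible graph, so OPT $\le$ LBC. ■

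### 4.2. Bound LB1

If the only restriction near the depot is its own degree, one matching suffices.

**Corollary 1.** In addition to the hypotheses of Theorem 2, suppose that the required edges form a connected spanning subgraph, and that $|\delta_R(U)|\ge2K_0$ for every $U\supsetneq\{1\}$ with $q(U)\le Q_T/\gamma$. Then LB1 $=$ OPT.

*Proof.* Let $H$ be the augmented graph of cost LB1 described in Section 2. It is even and connected. Suppose that $1\notin S$, $q(S)\ge(1-\varepsilon')Q_T$ and $|\delta_R(S)|<2K_0$. Unbreakability gives $q(V-S)\le Q_T/\gamma$, so $V-S=\{1\}$. The depot has degree at least $2K_0$ in $H$, and hence (1) holds with $\varepsilon'$. By Theorem 1 and (5), $H$ splits into feasible routes. Since LB1 is a lower bound [4], they are optimal. ■

### 4.3. Computation of an Optimal Solution

In general, many cutsets between the depot and the bulk of the load may be too small. When all edges are required, they can be handled together by matchings and dynamic programming.

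**Theorem 3.** Fix $K$ and $0<\varepsilon\le1/2$, and let $\gamma\ge\max\{(K^3/\varepsilon)^c,\ 2\cdot16^K\}$. The CARP can be solved exactly in polynomial time on the $\gamma$-unbreakable instances in which all edges are required, $K_0=K$ and (4) holds.

*Proof.* Call a set $U$ *narrow* if it is connected, contains the depot, and satisfies $|\delta_G(U)|<2K$ and $q(U)\le Q_T/\gamma$. The narrow sets can be listed by trying all sets of fewer than $2K$ edges. Let $A$ be their union.

**(a) We have $q(A)\le Q_T/2$.** Otherwise, unite narrow sets one at a time until their union $U_0$ first satisfies $q(U_0)>Q_T/2$. Then $Y=V-U_0$ has $q(Y)\ge(1/2-1/\gamma)Q_T>Q_T/\gamma$. By (C), $U_0$ is covered by at most $16^K$ sets that avoid $Y$ and have cutsets with fewer than $2K$ edges. By unbreakability, each has $q\le Q_T/\gamma$. This gives $q(U_0)\le Q_T/2$, a contradiction.

**(b) A simpler problem.** Let (P) be the problem of finding a cheapest even augmented graph with $2K$ edge-disjoint paths from the depot to $V-A$. If $A$ is empty, the condition on paths is omitted.

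Every admissible graph is feasible for (P). To see this, it is enough to check the cutsets of the connected sets $U$ with $1\in U\subseteq A$ and $|\delta_G(U)|<2K$. By (a) and unbreakability, $q(U)\le Q_T/\gamma$. Then $q(V-U)>(K-1)Q$ by (5), so an admissible graph has at least $2K$ edges in this cutset.

Conversely, every graph $H$ feasible for (P) satisfies (1) with $\varepsilon'$. For a set $S$ as in (1) with $|\delta_G(S)|<2K$, the component $U$ of $G-S$ containing the depot is narrow, and $|\delta_H(S)|\ge|\delta_H(U)|\ge2K$. Theorem 1 therefore converts an optimal solution of (P) into optimal routes in polynomial time.

**(c) Solution of (P).** If $A$ is empty, one MCPM suffices. Otherwise, contract $V-A$ to a vertex $y$ and delete the resulting loops. Form the line graph of the contracted graph, and add a vertex $s$ adjacent to the edges at the depot and a vertex $t$ adjacent to the edges at $y$. By (D), we obtain an edge set $F$ that contains every minimal cut of fewer than $2K$ edges between the depot and $y$, and whose torso has bounded treewidth.

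Call the components left by deleting $F$ *pieces*, and expand $y$ again inside its piece. The edges of $F$ that meet a given piece form a clique in the torso. Every augmented graph contains $G$, so a cut violating the condition on paths contains a minimal cut lying in $F$. The condition can thus be checked after contracting every piece.

For each $e\in F$, introduce its multiplicity $x_e\in\{1,\dots,2K+1\}$ and an integer flow $g_e$, relative to a fixed orientation, with $|g_e|\le x_e$. Larger multiplicities are unnecessary, since they can be reduced by two. The cost of $e$ is $c_e(x_e-1)$.

Each piece contributes a term depending only on the variables of the edges of $F$ that meet it. The term is infinite unless the net outflow is $2K$ for the piece of the depot, $-2K$ for that of $y$, and 0 for the others. If this balance holds, the term is the least cost of making all vertices of the piece even by duplicating its own edges. This cost is given by an MCPM, and is infinite if no such duplication exists.

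We have to minimize a sum of terms, each defined on a clique of a graph of bounded treewidth, over variables with bounded ranges. Dynamic programming on a tree decomposition does this in polynomial time. ■

## 5. EXAMPLES

We first describe networks to which the results apply.

**Corollary 2.** Fix $a,d,\rho\ge1$. Consider the instances with $m$ edges, all required, in which any two loads differ by a factor of at most $\rho$, and every cutset with $k$ edges has a side that meets at most $ak^d$ edges. There is $\kappa>0$ such that, for all large $m$, LBC $=$ OPT whenever (4) holds and $K_0/\varepsilon\le m^\kappa$. For fixed $K_0$ and $\varepsilon$, the instances of this class satisfying (4) can be solved in polynomial time.

*Proof.* Every load is at most $\rho Q_T/m$. The instance is therefore $\gamma$-unbreakable for $\gamma=(m/(a\rho))^{1/(d+1)}\ge1$. Apply Theorems 2 and 3, solving the instances of bounded size by enumeration. ■

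Square grids satisfy the condition on cutsets with $d=2$. Expanders of bounded degree satisfy it with $d=1$, and so do almost all regular graphs of any fixed degree at least three [6]. On a large square grid with the depot far from the border, every lightly loaded set that properly contains the depot has a cutset of at least six edges. If the loads are comparable, $K_0\le3$ and (4) holds for a fixed $\varepsilon$, Corollary 1 then shows that LB1 is already the optimal value.

The following two examples have unit traversing costs. In both, $G$ itself is admissible, so LBC $=C_T$.

**Example 1 (bottlenecks).** Join the depot to a vertex $v$ by four internally disjoint paths of total load $0.1Q$. Attach at $v$ three cycles of load $0.6Q$ each. All edges are required, and their individual loads may be arbitrarily small. Condition (4) holds with $K_0=2$ and $\varepsilon=0.1$.

A set that contains $v$ but not the depot has a cutset of at least four edges. For a set containing neither, each path or cycle that it meets contributes at least two edges to the cutset and load less than $Q$. So $G$ is admissible. A solution without artificial edges has at most two routes, and each cycle lies entirely in one of them. One route would carry at least $1.2Q$, and hence OPT $>$ LBC.

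**Example 2 (no slack).** Take the $\ell\times\ell$ toroidal grid, with $\ell\ge4$ even and the depot at any vertex, and replace one edge by a path of three edges. Give every edge load 1 and let $Q=\ell^2+1$, so that $Q_T=2Q$. The graph is $\gamma$-unbreakable for any given $\gamma$ when $\ell$ is large. It is admissible, because every cutset separating two vertices of the torus has at least four edges.

The graph is bipartite and $Q$ is odd. It therefore cannot be partitioned into at most two closed trails of length at most $Q$, and OPT $>$ LBC. Attaching a cycle of four unit loads at the depot preserves admissibility and the obstruction, and gives $Q_T=2Q+4$. Thus neither side of (4) can be omitted.
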